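# Sharp Poincaré-like constants for oblique projection observers, and the nonoptimality of lattices of small sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oblique projection observer of Rodrigues stabilizes the estimation error once a second order Poincaré-like constant of the sensors is large enough. We ask how large this constant is, and whether a lattice of sensors makes it largest. For sufficiently fine grids in a box of dimension at most three, under Neumann conditions, we compute it exactly. It does not depend on the size of the sensors. For point-like sensors in dimensions two and three, and asymptotically in their number, the best lattices are the hexagonal and the body-centred cubic ones. Neither is an optimal placement: a small periodic modulation strictly increases the constant. Consequently, in smooth domains and in boxes, an optimal placement asymptotically saves a fixed positive fraction of the sensors over every lattice.

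## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, let $H=L^2(\Omega)$, and let $A=-\nu\Delta+1$ under Dirichlet or Neumann conditions, with $V=\mathrm D(A^{1/2})$. The state of
$$\dot y+Ay+A_{\rm rc}(t)y+\mathcal N(t,y)=F$$
is to be estimated from the readings $(\mathfrak w,y(t))_H$, where $\mathfrak w$ runs through a finite set of sensors $W\subset H$. The error $z$ of the observer introduced by Rodrigues [14] solves
$$\dot z+Az+A_{\rm rc}z+\mathcal N(y+z)-\mathcal N(y)=-\lambda A^{-1}P^*A^\ell Pz,\qquad \lambda>0,\quad 0\le\ell\le2.\tag{1.1}$$
Here $P$ is the projection along $W^\perp$ onto an auxiliary subspace of $\mathrm D(A)$. By [14, Thm. 3.1], system (1.1) is semiglobally stable if the constant
$$\beta(W):=\inf_{u\in(\mathrm D(A)\cap W^\perp)\setminus\{0\}}\frac{|Au|_H^2}{|u|_V^2}\tag{1.2}$$
is large enough and, subsequently, $\lambda$ is large enough. The sensors in [14] are indicator functions of small boxes centred at the points of a grid.

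We ask what the value of (1.2) is for these sensors, and whether a lattice is the best place for them.

### 1.1. The main result

For a finite set $X\subset\Omega$, define $\beta(X)$ by (1.2) with the constraint $u|_X=0$. This is the limit of $\beta(W)$ as the sensors shrink to $X$ (Lemma 2.3). We compare
$$N(\alpha):=\min\{\#X\mid\beta(X)>\alpha\}\qquad\text{with}\qquad N_{\rm W}(\alpha):=\frac{\omega_d|\Omega|}{(2\pi)^d}\Big(\frac\alpha\nu\Big)^{d/2},$$
where $\omega_d$ is the volume of the unit ball. By Weyl's law, $N_{\rm W}(\alpha)$ is asymptotic to the number of eigenvalues of $A$ below $\alpha$.

A family $(X_\alpha)$ is *of lattice type* if each $X_\alpha$ coincides with a translated lattice outside a boundary layer whose width tends to zero as $\alpha\to\infty$. The lattice may depend on $\alpha$. We write $\delta_2=\pi/\sqrt{12}$ and $\delta_3=\pi/\sqrt{18}$ for the largest densities of lattice packings of balls [6].

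**Main Result.**

**(a)** *Let a box $\Omega$ be divided into congruent cells with longest side $h$, where $\nu\pi^2\ge3h^2$. Take as sensors the indicator functions of the cells, shrunk about their centres by any common factor $r\in(0,1]$. Then $\beta(W)\ge1+\nu\pi^2/h^2$, with equality under Neumann conditions.*

**(b)** *Let $d\in\{2,3\}$ and let $\Omega$ be a smooth bounded domain or a box. Every family of lattice type with $\beta(X_\alpha)>\alpha$ satisfies $\liminf\#X_\alpha/N_{\rm W}(\alpha)\ge1/\delta_d$. This bound is attained with the hexagonal lattice if $d=2$, and with the body-centred cubic lattice if $d=3$.*

**(c)** *In the setting of (b), the limit $c_d=\lim_{\alpha\to\infty}N(\alpha)/N_{\rm W}(\alpha)$ exists, depends only on $d$, and satisfies*
$$1\le c_d<1/\delta_d .$$

The asymptotic numbers of sensors per eigenvalue are therefore as follows.

| | cubic grid | best lattice | best placement |
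|---|---|---|---|
| $d=2$ | $4/\pi\approx1.273$ | $\sqrt{12}/\pi\approx1.103$ | $1\le c_2<\sqrt{12}/\pi$ |
| $d=3$ | $6/\pi\approx1.910$ | $\sqrt{18}/\pi\approx1.350$ | $1\le c_3<\sqrt{18}/\pi$ |

We do not determine $c_d$.

### 1.2. Motivation

The constant (1.2) measures the sensors independently of the observer. In the linear case, (1.1) works for all $A_{\rm rc}$ of $\mathcal L(V,H)$-norm at most $C_{\rm rc}$ if $C_{\rm rc}^2<\beta(W)$. If $C_{\rm rc}^2\ge\beta(W)$, no observer works for all of them (Theorem 3.1).

The problem also has a mechanical meaning. The least value of $\int|\Delta u|^2/\int|\nabla u|^2$, over functions vanishing on a discrete set, is the buckling load of a uniformly compressed plate pinned at that set. Theorem 5.1 says that hexagonal pinning of an infinite plate is not even a local maximizer of this load at fixed density.

### 1.3. On earlier work

For the grid in (a), [14, Lem. 4.5] gives $\beta(W)\ge Ch^{-2}$, with an unspecified constant that depends on the reference sensors. Rodrigues and Seifu [15] prove divergence of the analogous constant for point sensors. Bounds of this order also follow from sampling inequalities [2], and similar bounds underlie nudging algorithms [3]. None of these distinguishes between placements of equal density. In one dimension, sharp inequalities of this kind are classical in the theory of $n$-widths [11].

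For band-limited functions, Petersen and Middleton [13] showed that the best sampling lattice is dual to the densest lattice packing. The lower bound in (b) is their aliasing argument, and the bound $c_d\ge1$ corresponds to Landau's density condition [9]. Nonlattice sets can approach Landau's density; see, for example, [10]. These results do not give lower bounds for (1.2) with a sharp constant, because there a function may use arbitrarily high frequencies to cancel its readings.

The hexagonal lattice is optimal in several planar location and spectral problems [4, 12]. Domain-independent asymptotic constants appear in compliance problems [5]. To our knowledge, (a) for $d\ge2$, the attainment in (b), and the strict inequality in (c) are new.

We borrow two standard tools: the reduction to a scalar lattice sum, as for periodic point interactions [1], and IMS localization [7].

### 1.4. Illustrating example

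Take the unit square, Neumann conditions, and $\nu=0.1$, as in the simulations of [14]. For centred grids of $4$, $9$, and $16$ sensors, (a) gives
$$\beta=1+0.4\pi^2,\qquad\beta=1+0.9\pi^2,\qquad\beta=1+1.6\pi^2,$$
whatever the size of the sensors.

For the linear equation with a constant reaction coefficient $a$, Theorem 3.1, applied to $e^{at}z$, shows that (1.1) achieves every rate below $\beta+a$. No observer with these sensors is faster than $\beta+a$, since an eigenfunction of $A$ with eigenvalue $\beta$ has zero output.

The first order constant $\inf|u|_V^2/|u|_H^2$ behaves differently. For $d\ge2$ it tends to the first eigenvalue of $A$ as $r\to0$, because the functions vanishing near finitely many points are dense in $V$.

### 1.5. Contents and notation

Section 2 contains the assumptions, and Section 3 the threshold property. Part (a) is proved in Section 4. The modulated lattices are constructed in Section 5, and parts (b) and (c) follow in Section 6. Two estimates for lattice sums are proved in the Appendix.

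For functions, $|\cdot|$ is the $L^2$ norm. The dual of a lattice $\Lambda$ is $\{k\mid k\cdot\Lambda\subset2\pi\mathbb Z\}$. A periodic set $Y$ is a nonempty finite union of translates of a lattice, and $\operatorname{den}Y$ is its number of points per unit volume. The letter $C$ denotes unessential constants.

## 2. Assumptions

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and is either smooth or a box. The operator is $A=-\nu\Delta+1$, $\nu>0$, under Dirichlet or Neumann conditions.

Thus $|u|_V^2=\nu|\nabla u|^2+|u|^2$, and $|Au|$ is equivalent to the $H^2$ norm on $\mathrm D(A)$.

**Assumption 2.2.** The sensors are linearly independent, and $P\in\mathcal L(H)$ is a projection with kernel $W^\perp$ and range in $\mathrm D(A)$.

We use the following case of [2, Thm. 4.1]. If $\Omega$ is a bounded Lipschitz domain and the fill distance $\rho=\sup_{x\in\Omega}\operatorname{dist}(x,X)$ is small enough, then $|u|\le C\rho^2|\nabla^2u|$ for all $u\in H^2(\Omega)$ vanishing on $X$. Since $|u|_V^2\le|u||Au|$, this gives
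$$|u|\le C\rho^2|Au|\quad\text{for }u\in\mathrm D(A)\text{ with }u|_X=0,\qquad\text{and}\qquad\beta(X)\ge C^{-1}\rho^{-2}.\tag{2.1}$$

Now let $Y\subset\mathbb R^d$ meet every ball of radius $\rho$. Applying the same result on cubes whose side is a fixed large multiple of $\rho$, we get
$$|u|\le C\rho^2|\Delta u|,\qquad|\nabla u|\le C\rho|\Delta u|\tag{2.2}$$
for compactly supported $u\in H^2(\mathbb R^d)$ vanishing on $Y$.

**Lemma 2.3.** *Let $X\subset\Omega$ be finite. For each $x\in X$, let $W_r$ contain the indicator function of one neighbourhood of $x$ of diameter at most $r$, and nothing else. Then $\beta(W_r)\to\beta(X)$ as $r\to0$.*

*Proof.* Since $\mathrm D(A)\hookrightarrow C^{0,1/2}(\overline\Omega)$, the normalized sensors converge in $\mathrm D(A)'$ to linearly independent point evaluations. Hence the orthogonal projections in $\mathrm D(A)$ onto their common kernels converge in norm. The number $\beta^{-1/2}$ is the $\mathcal L(\mathrm D(A),V)$-norm of this projection. ∎

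## 3. The exact threshold for the error dynamics

**Theorem 3.1.** *Let Assumptions 2.1–2.2 hold, let $\mathcal N=0$, and write $\beta=\beta(W)$.*

1. *Let $C_{\rm rc}^2<\beta$ and $\mu<\beta-C_{\rm rc}\sqrt\beta$. For all large $\lambda$, and all $A_{\rm rc}$ with $\operatorname{ess\,sup}_t|A_{\rm rc}(t)|_{\mathcal L(V,H)}\le C_{\rm rc}$, the solutions of (1.1) satisfy $|z(t)|_V\le e^{-\mu(t-s)}|z(s)|_V$ for $t\ge s\ge0$.*
2. *There is a time-independent $A_{\rm rc}\in\mathcal L(V,H)$ of norm $\sqrt\beta$ such that $\dot y+Ay+A_{\rm rc}y=0$ has a nonzero steady state with zero output.*

*Proof.* Fix $b\in(C_{\rm rc}^2,\beta)$ with $b-C_{\rm rc}\sqrt b\ge\mu$. For large $\lambda$ we have the following sharp form of [15, Lem. 3.4]:
$$E(z)^2:=|Az|^2+\lambda|A^{\ell/2}Pz|^2\ge b|z|_V^2,\qquad z\in\mathrm D(A).$$
Otherwise, $V$-normalized counterexamples with $\lambda\to\infty$ would have a subsequence converging weakly in $\mathrm D(A)$ and strongly in $V$. Its limit would satisfy $Pz=0$, $|z|_V=1$, and $|Az|^2\le b$, which contradicts (1.2).

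Multiplying (1.1) by $Az$ now gives
$$\tfrac12\tfrac{\rm d}{{\rm d}t}|z|_V^2\le-E(z)\big(E(z)-C_{\rm rc}|z|_V\big)\le-(b-C_{\rm rc}\sqrt b)|z|_V^2.$$

For the second statement, take a minimizer $u$ of (1.2) with $|u|_V=1$, and set $A_{\rm rc}y=-(y,u)_VAu$. Then $u$ is the required steady state. ∎

The last operator is nonlocal. The theorem gives the threshold for the abstract class in [14, Assum. 2.3], not for its subclass of differential operators.

## 4. Grids of sensors in rectangular domains

Let $\Omega=\prod_j(0,l_j)$ be divided into cells with sides $h_j=l_j/n_j$, $n_j\in\mathbb N$. Let $W$ consist of the indicator functions of the concentric boxes with sides $rh_j$. Set $\kappa=\pi/\max_jh_j$.

**Theorem 4.1.** *If $d\le3$, $0<r\le1$, and $\nu\kappa^2\ge3$, then $\beta(W)\ge1+\nu\kappa^2$. Equality holds under Neumann conditions.*

### 4.1. An auxiliary result

Put
$$f_m(s):=\frac1{(s+m)(s-1)},\qquad f:=f_0.$$
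Let $D_3=\{k\in\mathbb Z^3\mid k_1+k_2+k_3\text{ is even}\}$, and define
$$L_2:=\mathbb Z(2,0)+\mathbb Z(1,\sqrt3),\qquad L_3:=\sqrt2\,D_3.$$
These are the hexagonal and the face-centred cubic lattices with minimal distance $2$. The next proposition is proved in Section A.1.

**Proposition 4.2.**

1. *If $0<m\le\frac13$ and $\theta\in\mathbb R^3$ with $|\theta|<1$, then $\sum_{k\in2\mathbb Z^3}f_m(|\theta+k|^2)<0$.*
2. *If $d\in\{2,3\}$ and $\theta\in\mathbb R^d$ with $0<|\theta|<1$, then $\sum_{k\in L_d}f(|\theta+k|^2)\le-\frac1{10}$.*

In both sums the only negative term is the one with $k=0$.

### 4.2. Proof of Theorem 4.1

Let $u\in\mathrm D(A)\cap W^\perp$. Extend it by even (Neumann) or odd (Dirichlet) reflections to an $H^2_{\rm loc}$ function with periods $2l_j$. With $x_*$ the centre of a cell, write
$$u=\sum_\xi c_\xi e^{i\kappa\xi\cdot(x-x_*)}.$$
Let $m=1/(\nu\kappa^2)\le\frac13$. Then $|Au|^2-(1+\nu\kappa^2)|u|_V^2$ is a positive multiple of
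$$\sum_\xi(|\xi|^2+m)(|\xi|^2-1)|c_\xi|^2.\tag{4.1}$$

Set $a_j=\pi/(\kappa h_j)\ge1$ and $L=\prod_j2a_j\mathbb Z$. The extension has zero mean on every sensor of the extended grid. Therefore, on each coset of $L$,
$$\sum_{k\in L}w_{\theta+k}c_{\theta+k}=0,\qquad w_\xi:=\prod_j\operatorname{sinc}\frac{r\pi\xi_j}{2a_j},\qquad\operatorname{sinc}x:=\frac{\sin x}x.$$

A coset that misses the open unit ball contributes nonnegatively to (4.1). Consider a coset with a representative $|\theta|<1$. For $n\in\mathbb Z$,
$$|\theta_j+2a_jn|\ge|\theta_j+2n|\ge|\theta_j|.\tag{4.2}$$
Moreover, $|\operatorname{sinc}y|\le\operatorname{sinc}x$ whenever $|x|\le\pi/2$ and $|y|\ge|x|$. Thus $w_\theta>0$ and $|w_{\theta+k}|\le w_\theta$, so that $|c_\theta|\le\sum_{k\ne0}|c_{\theta+k}|$.

By (4.2) and Proposition 4.2, with zero coordinates added if $d<3$,
$$\sum_{k\in L\setminus\{0\}}f_m(|\theta+k|^2)<|f_m(|\theta|^2)|.$$
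The Cauchy–Schwarz inequality then gives
$$\frac{|c_\theta|^2}{|f_m(|\theta|^2)|}\le\sum_{k\ne0}\frac{|c_{\theta+k}|^2}{f_m(|\theta+k|^2)}.$$
So this coset also contributes nonnegatively, and $\beta(W)\ge1+\nu\kappa^2$.

Finally, let $h_j$ be the longest side. The function $\cos(\kappa x_j)$ is a Neumann eigenfunction with eigenvalue $1+\nu\kappa^2$. It is odd about the centre of each cell, hence it lies in $W^\perp$. ∎

## 5. Lattices and modulated lattices

For a periodic set $Y\subset\mathbb R^d$, let
$$b(Y):=\inf\Big\{\frac{|\Delta u|^2}{|\nabla u|^2}\ \Big|\ u\in H^2(\mathbb R^d)\setminus\{0\}\text{ has compact support},\ u|_Y=0\Big\}.$$
In this section $d\in\{2,3\}$, $L=L_d$, and $\Lambda$ is the lattice whose dual is $L$. Thus $\Lambda$ is hexagonal or body-centred cubic.

**Theorem 5.1.** *We have $b(\Lambda)=1$. There is a trigonometric vector field $v$, periodic under a sublattice of $\Lambda$, such that*
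$$\Lambda_\varepsilon:=\{x+\varepsilon v(x)\mid x\in\Lambda\}$$
*satisfies $\operatorname{den}\Lambda_\varepsilon=\operatorname{den}\Lambda$ and $b(\Lambda_\varepsilon)>1$ for all small $\varepsilon\ne0$.*

Let $\mathcal M$ be the set of unit vectors $M$ with $2M\in L$. The waves $\sin(M\cdot x)$, $M\in\mathcal M$, vanish on $\Lambda$ and are responsible for the value $b(\Lambda)=1$. To keep vanishing after a modulation with wave vector $q$, such a wave needs a correction with frequencies in $M\pm q+L$. We shall choose the modulation so that the total energy of the correction is positive for every $M$.

### 5.1. Auxiliary results

Call $\xi\in\mathbb R^d$ *regular* if $\xi+L$ contains neither the origin nor a unit vector. On the open set of regular points, define
$$g(\xi):=\sum_{k\in L}f(|\xi+k|^2).$$
This function is continuous, even, and $L$-periodic. It is positive if $\xi+L$ misses the unit ball. Otherwise it is negative, by Proposition 4.2.

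Fix an odd positive integer $T$. Let $H_\theta$ be the space of complex $u\in H^2_{\rm loc}$ such that $e^{-i\theta\cdot x}u$ is $T\Lambda$-periodic. Write $u=\sum_{\xi\in\theta+L/T}\hat u_\xi e^{i\xi\cdot x}$. With $\langle\cdot\rangle$ denoting the mean over a period, set
$$\mathfrak q(u):=\big\langle\Delta u\,\overline{\Delta u}-\nabla u\cdot\overline{\nabla u}\big\rangle=\sum_\xi|\xi|^2(|\xi|^2-1)|\hat u_\xi|^2.$$
Let $\mathfrak q_\xi(u)$ be the part of this sum over the coset $\xi+L$, and let $[u]_\xi:=\sum_{k\in L}\hat u_{\xi+k}$.

For $x\in\Lambda$ we have $u(x)=\sum[u]_\xi e^{i\xi\cdot x}$, with one term for each of the finitely many cosets. These exponentials are linearly independent on $\Lambda$. Hence $u|_\Lambda$ determines the numbers $[u]_\xi$.

**Lemma 5.2.**

1. *If $\xi$ is regular, then $\mathfrak q_\xi(u)\ge|[u]_\xi|^2/g(\xi)$.*
2. *If $[u]_\xi=0$, then $\mathfrak q_\xi(u)\ge0$. In case of equality, the part of $u$ with frequencies in $\xi+L$ is a multiple of $\sin(M\cdot x)$ for some $M\in\mathcal M$.*

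*Proof.* If the coset misses the closed unit ball, both statements follow from the Cauchy–Schwarz inequality and the positivity of the weights.

Suppose that it has a representative with $0<|\xi|<1$. All its other points then lie outside the closed unit ball. Put $a=\hat u_\xi$, $c=[u]_\xi$, $S=|f(|\xi|^2)|$, and $R=S+g(\xi)\in(0,S)$. Two applications of Cauchy–Schwarz give
$$\mathfrak q_\xi(u)\ge\frac{|c-a|^2}R-\frac{|a|^2}S\ge-\frac{|c|^2}{S-R}=\frac{|c|^2}{g(\xi)}.$$
If $c=0$ and $\mathfrak q_\xi(u)=0$, the first inequality forces $a=0$, and then all coefficients on the coset vanish.

If $\xi$ is not regular, all weights on the coset are nonnegative. They vanish either at a single point or at a pair $\pm M$ with $M\in\mathcal M$. The second statement follows from $[u]_\xi=0$. ∎

**Proposition 5.3.** *Let $e_j\in\mathbb R^d$ and $q_j\in L/T$, $1\le j\le J$, where the $2J$ vectors $\pm q_j$ are distinct modulo $L$. Suppose that, for every $M\in\mathcal M$, the point $M+q_j$ is regular whenever $e_j\cdot M\ne0$, and*
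$$G(M):=\sum_{j:\ e_j\cdot M\ne0}\frac{(e_j\cdot M)^2}{g(M+q_j)}>0.\tag{5.1}$$
*Then, for $v(x)=\sum_je_j\sin(q_j\cdot x)$, we have $b(\Lambda_0)\ge1$, and $b(\Lambda_\varepsilon)>1$ for all small $\varepsilon\ne0$.*

*Proof.* *Step 1: reduction to a period cell.* Let $b(\theta,\varepsilon)$ be the least value of $\langle\Delta u\,\overline{\Delta u}\rangle/\langle\nabla u\cdot\overline{\nabla u}\rangle$ over nonzero $u\in H_\theta$ vanishing on $\Lambda_\varepsilon$. If $u$ has compact support and vanishes on $\Lambda_\varepsilon$, then
$$\sum_{x'\in T\Lambda}e^{-i\theta\cdot x'}u(\cdot+x')$$
belongs to $H_\theta$ and vanishes on $\Lambda_\varepsilon$. Integration in $\theta$ and Parseval's identity yield
$$b(\Lambda_\varepsilon)\ge\inf_\theta b(\theta,\varepsilon).\tag{5.2}$$
The function $b(\cdot,\varepsilon)$ is $L/T$-periodic. By complex conjugation it is also even.

*Step 2: dependence on the parameters.* For small $\varepsilon$, the map $\Psi_\varepsilon=\mathrm{id}+\varepsilon v$ is a diffeomorphism that commutes with the translations in $T\Lambda$. Substitute
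$$u=(e^{i\theta\cdot x}\varphi)\circ\Psi_\varepsilon^{-1},\qquad\varphi\in\mathcal H:=\{\varphi\in H_0\mid\varphi|_\Lambda=0\}.$$
After a change of variables, the numerator and the denominator are represented by bounded self-adjoint operators $\mathbf a$ and $\mathbf c$ on the fixed space $\mathcal H$. Both depend smoothly on $(\theta,\varepsilon)$ in operator norm.

The operator $\mathbf c$ is compact. The operator $\mathbf a$ is nonnegative and is coercive up to a compact term. It is injective, because a harmonic $u\in H_\theta$ is constant. Hence $\mathbf a$ is coercive.

Thus $1/b(\theta,\varepsilon)$ is the largest eigenvalue of the smooth family $\mathbf a^{-1/2}\mathbf c\,\mathbf a^{-1/2}$ of compact self-adjoint operators. It follows that $b$ is continuous. Near a point where this eigenvalue is simple, $b$ is smooth and a minimizer $\varphi$ can be chosen smoothly.

By Lemma 5.2, $b(\theta,0)\ge1$, with equality exactly on $\mathcal M+L/T$. At $\theta=M\in\mathcal M$ the eigenvalue is simple, with minimizer $u_0=\sin(M\cdot x)$. Indeed, let $M'\in\mathcal M\cap(M+L/T)$. Both $2(M-M')$ and $T(M-M')$ lie in $L$. Since $T$ is odd, $M-M'\in L$, and so $M'=\pm M$.

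*Step 3: the minimum at $M$ is nondegenerate.* Let
$$R_M:=\sum_{\xi\in(M+L)\setminus\{\pm M\}}f(|\xi|^2).$$
As $t\uparrow1$, we have $f(t^2)+f((2-t)^2)\to-\frac52$; see (A.3). Hence $g(tM)\to R_M-\frac52$, and Proposition 4.2 gives $R_M\le\frac{12}5$.

For $\varepsilon=0$ and $\theta=M+\eta$, take minimizers $u$ converging to $u_0$ as $\eta\to0$. Let $c_\pm$ be their coefficients at $\pm M+\eta$, and let $\tau=c_++c_-$. Then $|c_\pm|\to\frac12$ and
$$\big||c_+|^2-|c_-|^2\big|\le(1+o(1))|\tau|.$$
The weights of $c_\pm$ in $\mathfrak q$ are $\pm2M\cdot\eta+|\eta|^2+4(M\cdot\eta)^2+O(|\eta|^3)$. The other coefficients on this coset add up to $-\tau$, and the other cosets contribute nonnegatively. Therefore
$$\begin{aligned}\mathfrak q(u)&\ge\tfrac12|\eta|^2+2(M\cdot\eta)^2-(2+o(1))|M\cdot\eta||\tau|+\frac{|\tau|^2}{R_M+o(1)}+o(|\eta|^2)\\&\ge\tfrac12|\eta|^2+(2-R_M)(M\cdot\eta)^2+o(|\eta|^2)\ \ge\ \tfrac1{10}|\eta|^2+o(|\eta|^2).\end{aligned}$$

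So the Hessian of $b(\cdot,0)$ at $M$ is positive definite. For small $\varepsilon$, the function $\eta\mapsto b(M+\eta,\varepsilon)$ is then convex on a fixed ball about $0$. It is even, because $2M\in L$. On that ball we obtain
$$b(M+\eta,\varepsilon)\ge b(M,\varepsilon).\tag{5.3}$$

*Step 4: the modulation raises the minimum.* Let $u_\varepsilon$ be the minimizers at $\theta=M$, starting from $u_0$. The functions $U_\varepsilon=u_\varepsilon\circ\Psi_\varepsilon$ vanish on $\Lambda$ and depend smoothly on $\varepsilon$ in $H_M$. Hence, in $H_M$,
$$w_\varepsilon:=\frac{U_\varepsilon-u_0\circ\Psi_\varepsilon}\varepsilon\longrightarrow w:=\partial_\varepsilon U_\varepsilon|_{\varepsilon=0}-(v\cdot M)\cos(M\cdot x).$$
The frequencies of $u_0$ have zero weight in $\mathfrak q$. Thus
$$\mathfrak q(u_\varepsilon)=\mathfrak q(u_\varepsilon-u_0)=\varepsilon^2\mathfrak q(w_\varepsilon\circ\Psi_\varepsilon^{-1})=\varepsilon^2\mathfrak q(w)+o(\varepsilon^2).$$

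For $x\in\Lambda$ we have $M\cdot x\in\pi\mathbb Z$, so that
$$w(x)=-e^{iM\cdot x}\sum_j(e_j\cdot M)\sin(q_j\cdot x).$$
Consequently $|[w]_{M\pm q_j}|=\frac12|e_j\cdot M|$, and $[w]_\xi=0$ on all other cosets. Also $g(M-q_j)=g(M+q_j)$ at the regular points concerned. Lemma 5.2 gives $\mathfrak q(w)\ge\frac12G(M)$. Since $\langle\nabla u_0\cdot\nabla u_0\rangle=\frac12$,
$$b(M,\varepsilon)\ge1+G(M)\varepsilon^2+o(\varepsilon^2).\tag{5.4}$$

By (5.3) and (5.4), $b(\theta,\varepsilon)>1$ on a fixed neighbourhood of $\mathcal M+L/T$ for small $\varepsilon\ne0$. Outside this neighbourhood the same holds by continuity and compactness. The conclusion follows from (5.2). ∎

For the plane we need one more estimate, proved in Section A.2.

**Proposition 5.4.** *Let $d=2$, $M_1=(1,0)$, $M_{2,3}=(\pm\frac12,\frac{\sqrt3}2)$, and $q=(0,-\frac7{10}\frac{\sqrt3}2)$. The points $M_i+q$ are regular, and the numbers $g_i=g(M_i+q)$ satisfy*
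$$g_1>0,\qquad g_2=g_3<0,\qquad g_1+2g_2<0.$$

### 5.2. Proof of Theorem 5.1

Multiplying $\sin(M\cdot x)$ by slowly varying cutoffs shows that $b(\Lambda)\le1$. The density is unchanged by the modulation, since $\Psi_\varepsilon$ is injective and commutes with $T\Lambda$. It remains to find data as in Proposition 5.3.

*The case $d=3$.* Take the four body diagonals
$$e_j\in\{(1,1,1),\ (1,-1,-1),\ (-1,1,-1),\ (-1,-1,1)\},\qquad q_j=\tfrac45\sqrt2\,e_j,\qquad T=5.$$
Then $q_j\in L/5$. The difference of any two of the eight vectors $\pm q_j$ has a coordinate $\pm\frac85\sqrt2$, so they are distinct modulo $L$.

Let $e_j\cdot M\ne0$. Using signed permutations of the coordinates and $-M\in M+L$, we may assume that $e_j=(1,1,1)$ and $M=\sqrt2(\frac12,\frac12,0)$. Then
$$M+q_j=\sqrt2\,(1.3,\,1.3,\,0.8).$$
The integer point nearest to $(1.3,1.3,0.8)$ is $(1,1,1)$, which is not in $D_3$. Every other integer point is at squared distance at least $0.49+0.09+0.04=0.62$. So $|\xi|^2\ge1.24$ on $M+q_j+L$, and $g(M+q_j)>0$.

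The vectors $e_j$ span $\mathbb R^3$. Hence the sum in (5.1) is nonempty for every $M$, and all its terms are positive.

*The case $d=2$.* Let $(e_j,q_j)$, $j=1,2,3$, be the rotations of $((1,0),q)$ by multiples of $120^\circ$, with $q$ as in Proposition 5.4. The six vectors $\pm q_j$ are distinct and lie in the open unit disc, so they are distinct modulo $L$. By the rotational symmetry of $L$, for every $M\in\mathcal M$,
$$G(M)=\frac1{g_1}+\frac1{4g_2}+\frac1{4g_3}=\frac{g_1+2g_2}{2g_1g_2}>0.$$
All these conditions are open in $q$, and the union of the lattices $L/T$ over odd $T$ is dense. We may therefore replace $q$ by a nearby point of some $L/T$. ∎

## 6. The number of sensors in a bounded domain

Define
$$c_d:=\frac{(2\pi)^d}{\omega_d}\ \inf_{Y\text{ periodic}}\ \frac{\operatorname{den}Y}{b(Y)^{d/2}}.$$
The quotient is invariant under dilations. The unit balls centred at $L_d$ have density $\delta_d$, so $(2\pi)^d\operatorname{den}\Lambda=\omega_d/\delta_d$. Theorem 5.1 therefore gives $c_d<1/\delta_d$.

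**Theorem 6.1.** *Let Assumption 2.1 hold, with $d\in\{2,3\}$. Then parts (b) and (c) of the Main Result hold with this constant $c_d$.*

*Proof.* We localize with $\chi_1=\sin\psi$ and $\chi_2=\cos\psi$, where $\psi$ is smooth with bounded derivatives. Since $\chi_1^2+\chi_2^2=1$,
$$|\nabla u|^2\le\sum_j|\nabla(\chi_ju)|^2,\qquad\Big(\sum_j|\Delta(\chi_ju)-\chi_j\Delta u|^2\Big)^{1/2}\le C_\psi(|\nabla u|+|u|).\tag{6.1}$$
In Steps 1 and 2, $\epsilon>0$ is fixed while $h\to0$.

*Step 1: from periodic sets to $\Omega$.* Let $Y$ be periodic, scaled so that $b(Y)=1$. The sets $hY\cap\Omega$ and $h\mathbb Z^d\cap\Omega$ have fill distance $O(h)$. By (2.1), there is $c>0$ such that $\beta(ch\mathbb Z^d\cap\Omega)\ge\nu h^{-2}$ for small $h$. Set
$$X=(hY\cap\Omega)\cup\{x\in ch\mathbb Z^d\cap\Omega\mid\operatorname{dist}(x,\partial\Omega)<\epsilon\}.$$
Then $h^d\#X\le|\Omega|\operatorname{den}Y+C\epsilon+o(1)$.

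Choose $\psi\in C_c^\infty(\Omega)$ equal to $\pi/2$ at distance at least $\epsilon$ from $\partial\Omega$. Let $u\in\mathrm D(A)$ vanish on $X$. The function $\chi_2u\in\mathrm D(A)$ vanishes on all of $ch\mathbb Z^d\cap\Omega$. The function $u_1=\chi_1u$ has compact support and vanishes on $hY$, so
$$\nu|\nabla u_1|^2\le\nu h^2|\Delta u_1|^2\le\nu^{-1}h^2|Au_1|^2.$$
Moreover, $|u_1|\le Ch^2|Au_1|$ by (2.1). With (6.1) we obtain
$$|u|_V^2\le\sum_j|\chi_ju|_V^2\le(\nu^{-1}h^2+Ch^4)\big(|Au|+C_\epsilon|u|_V\big)^2.$$
Thus $\beta(X)\ge(1-o(1))\nu h^{-2}$.

Letting $\epsilon\to0$ and optimizing over $Y$ gives $\limsup N(\alpha)/N_{\rm W}(\alpha)\le c_d$. Taking $Y=\Lambda$, and letting $\epsilon\to0$ slowly with $h$, gives a family of lattice type with $\beta(X_\alpha)>\alpha$ and $\#X_\alpha/N_{\rm W}(\alpha)\to1/\delta_d$.

*Step 2: from $\Omega$ to periodic sets.* Let $\beta(X)>\alpha>2$, and put $h^{-2}=(\alpha-2)/\nu$. Expanding $|Au|^2$ shows that
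$$|\nabla u|\le h|\Delta u|\tag{6.2}$$
for all $u\in H^2$ with compact support in $\Omega$ and $u|_X=0$. Testing with a bump function, we see that $X$ meets every ball of radius $Ch$ contained in $\Omega$.

Choose $l>0$ such that the open cells of $l\mathbb Z^d$ contained in $\Omega$ have total volume at least $(1-\epsilon)|\Omega|$. One of these cells, $K$, contains at most $l^d\#X/((1-\epsilon)|\Omega|)$ points of $X$.

Let $\tau=l/\lceil l/(ch)\rceil$. By (2.2), we can fix $c>0$ such that (6.2) holds for compactly supported functions vanishing on $\tau\mathbb Z^d$. Let $Y$ be the union of $(X\cap K)+l\mathbb Z^d$ and the points of $\tau\mathbb Z^d$ within $\epsilon l$ of the faces of the cells. For small $h$,
$$\operatorname{den}Y\le\frac{\#X}{(1-\epsilon)|\Omega|}+C\epsilon h^{-d}.$$

Take an $l\mathbb Z^d$-periodic $\psi$ that vanishes near the faces and equals $\pi/2$ at distance at least $\epsilon l$ from them. Let $u$ have compact support and vanish on $Y$. Then $\chi_1u$ satisfies (6.2) cell by cell. So does $\chi_2u$ on $\mathbb R^d$, because it vanishes on $\tau\mathbb Z^d$. Since $Y$ meets every ball of radius $Ch$, (6.1) and (2.2) give
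$$|\nabla u|\le h(1+C_\epsilon h)|\Delta u|.$$
Hence $b(Y)\ge(1-o(1))h^{-2}$. The definition of $c_d$ yields $\liminf N(\alpha)/N_{\rm W}(\alpha)\ge c_d$, after letting $\epsilon\to0$.

*Step 3: the bound $c_d\ge1$.* Some nonzero combination of the first $\#X+1$ eigenfunctions of $A$ vanishes on $X$. So $N(\alpha)$ is at least the number of eigenvalues not exceeding $\alpha$, and Weyl's law applies.

*Step 4: families of lattice type.* Let $\beta(X_\alpha)>\alpha$, and let $X_\alpha$ coincide with $x_\alpha+\Gamma_\alpha$ outside the boundary layer. By Step 2, $X_\alpha$ meets every ball of radius $C\alpha^{-1/2}$ in $\Omega$. Hence the lattice $\Gamma_\alpha$ contains $d$ independent vectors whose lengths tend to zero. It follows that
$$\#X_\alpha\ge(1-o(1))|\Omega|\operatorname{den}\Gamma_\alpha,$$
and that a shortest nonzero dual vector $2M_\alpha$ satisfies $|M_\alpha|\to\infty$.

Fix a nonzero $\chi\in C_c^\infty(\Omega)$. For large $\alpha$, the function $\chi\sin(M_\alpha\cdot(x-x_\alpha))$ vanishes on $X_\alpha$. Using it as a test function gives $\alpha\le(1+o(1))\nu|M_\alpha|^2$.

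The balls of radius $|M_\alpha|$ centred at the dual lattice form a packing. Therefore $\omega_d|M_\alpha|^d\le\delta_d(2\pi)^d\operatorname{den}\Gamma_\alpha$. Combining these inequalities gives $N_{\rm W}(\alpha)\le(1+o(1))\delta_d\#X_\alpha$. ∎

## 7. Final remarks

### 7.1. On average sensors

If $\beta(X)>\alpha$, then by Lemma 2.3 all sufficiently small average sensors at $X$ satisfy $\beta(W)>\alpha$. The placements of Section 6 can thus be used in Theorem 3.1 and in the semilinear theorem of [14]. Mere divergence of (1.2) on smooth domains, stated as [14, Conj. 4.6], already follows from the known inequality (2.1) and Lemma 2.3.

### 7.2. On the size of the gain

The modulation is explicit in dimension three. For the lattice $\mathbb Z^3\cup(\mathbb Z+\frac12)^3$ it reads
$$x\mapsto x+\varepsilon\sum_{j=1}^4e_j\sin\big(\tfrac{8\pi}5e_j\cdot x\big).$$
The argument is perturbative, however, and gives no numerical lower bound for $1/\delta_d-c_d$. We do not know whether $c_d>1$, nor whether $c_d$ is attained by a periodic set.

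## Appendix

### A.1. Proof of Proposition 4.2

The lattice $L_2$ is congruent to a planar section of $L_3$, and the terms outside that section are positive. So it suffices to treat $2\mathbb Z^3$ and $L_3$.

Write $\theta=t\omega$ with $|\omega|=1$. For $s>1>t^2$, the quotient $(t^2+m)/(s+m)$ increases with $m$. After multiplying the first sum by $t^2+m$, we see that it suffices to take $m=\frac13$ there.

For $R-t>1$ and $0\le y\le1$, put
$$\Phi(y)=f_m(R^2+t^2-2Rt\sqrt y)+f_m(R^2+t^2+2Rt\sqrt y).$$
Since $f_m$ is completely monotone on $(1,\infty)$, $\Phi$ is a power series in $y$ with nonnegative coefficients. In particular it is convex.

A pair $\pm k$ with $|k|=R$ contributes $\Phi(y_k)$, where $y_k=(k\cdot\omega)^2/R^2$. By cubic symmetry, the mean of $y_k$ over each shell $|k|=R$ is $\frac13$.

*The shells with $R>2$.* Here we use $f_m\le f$. For $t=1$, convexity bounds the mean of $f(|\theta+k|^2)$ over the shell by
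$$\tfrac16\Phi(1)+\tfrac13\Phi(0)=\frac{\gamma(R^2)}{R^4},\qquad\gamma(s):=\frac{s^2(s+5)}{3(s-4)(s-1)^2}+\frac{2s}{3(s+1)}.$$
The function $f(|\theta+k|^2)=\sum_{n\ge2}|\theta+k|^{-2n}$ is subharmonic in $\theta$, so the same bound holds for $t\le1$.

With $x=1/s$, we have $3\gamma=\frac{1+5x}{(1-4x)(1-x)^2}+\frac2{1+x}$, whose $x$-derivative is at least $11-2$ on $(0,\frac14)$. Hence $\gamma$ decreases in $s$. Furthermore,
$$\gamma(8)<2.008,\qquad\gamma(12)<1.459,\qquad\gamma(16)<1.292.$$

The shells $R^2=4,8,12$ have $6,12,8$ points in $2\mathbb Z^3$, and $12,6,24$ points in $L_3$. All other shells have $R^2\ge16$. For minimal distance one, the classical sums $\sum_{k\ne0}|k|^{-4}$ are $16.532\ldots$ for the simple cubic lattice and $25.338\ldots$ for the face-centred one [8]. Thus $\sum_{|k|>2}f(|\theta+k|^2)$ is at most
$$\tfrac{12}{64}\,2.008+\tfrac8{144}\,1.459+\big(\tfrac{16.54}{16}-\tfrac6{16}-\tfrac{12}{64}-\tfrac8{144}\big)1.292<1\qquad\text{for }2\mathbb Z^3,\tag{A.1}$$
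$$\tfrac6{64}\,2.008+\tfrac{24}{144}\,1.459+\big(\tfrac{25.34}{16}-\tfrac{12}{16}-\tfrac6{64}-\tfrac{24}{144}\big)1.292<1.18\qquad\text{for }L_3.\tag{A.2}$$

*The two singular terms.* With $p=1-t\in(0,1]$, partial fractions give
$$f_m(t^2)+f_m((2-t)^2)=-\frac1{1+m}\left(\frac2{4-p^2}+\frac{2(1+m+p^2)}{(1+m+p^2)^2-4p^2}\right).\tag{A.3}$$
For $m=\frac13$, the last denominator is $\frac{16}9-\frac43p^2+p^4\le\frac{16}9$, so (A.3) is at most $-\frac32$. For $m=0$ and $0<t<1$, it is at most $-\frac52$, and it is at most $-2.75$ if $t\le\frac45$.

*The first shell of $2\mathbb Z^3$.* Its three numbers $y_k$ add up to $1$. Its contribution is therefore at most
$$\Phi(1)+2\Phi(0)\le f_{1/3}((2-t)^2)+5f_{1/3}(4).$$
With (A.1) and (A.3), the whole sum is less than $-\frac32+\frac5{13}+1<0$.

*The first shell of $L_3$.* Its six numbers $y_k$ add up to $2$, and each is at most $1$. Any two add up to at most $\frac32$, because the six lines meet at angles of at least $60^\circ$. They are thus majorized by $(1,\frac12,\frac12,0,0,0)$. By Karamata's inequality, the shell contributes at most $\Phi(1)+2\Phi(\frac12)+3\Phi(0)=f((2-t)^2)+B(t)$, where
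$$B(t)=2f(4+t^2-2\sqrt2\,t)+2f(4+t^2+2\sqrt2\,t)+6f(4+t^2)+f((2+t)^2).$$
On $[0,1]$ the first term increases and the others decrease. We distinguish two ranges.

- If $\frac45\le t<1$, then $B(t)<0.7862+0.0491+0.3553+0.0187<1.21$. The whole sum is less than $-2.5+1.21+1.18=-0.11$.
- If $0<t\le\frac45$, then $B(t)<0.62+9f(4)=1.37$. The whole sum is less than $-2.75+1.37+1.18=-0.2$. ∎

### A.2. Proof of Proposition 5.4

The three cosets $M_i+q+L_2$ together consist of the points $(x,y_j)$, where $y_j=\frac{\sqrt3}2(j-\frac7{10})$, $j\in\mathbb Z$, and $x$ is as in the table. The rows with even $j$ form the first coset.

| $j$ | range of $x$ | $\phi_j(c^2):=\sum_x(x^2+c^2)^{-1}$ |
|---|---|---|
| odd | $\mathbb Z+\frac12$ | $\frac\pi c\tanh\pi c$ |
| $0\bmod4$ | $2\mathbb Z+1$ | $\frac\pi{2c}\tanh\frac{\pi c}2$ |
| $2\bmod4$ | $2\mathbb Z$ | $\frac\pi{2c}\coth\frac{\pi c}2$ |

The two points $(\pm\frac12,y_1)$ have squared norm $0.3175$. All other points have squared norm at least $1.2675$. Hence the cosets are regular and $g_1>0$. Reflection in $x$ and Proposition 4.2 give $g_2=g_3<0$.

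Row $j$ contributes $S_j=\phi_j(y_j^2-1)-\phi_j(y_j^2)$ to $g_1+2g_2$, where $c$ is imaginary for negative arguments. With errors below $10^{-3}$, the formulas in the table give:

| $j$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| $y_j^2$ | $5.4675$ | $2.1675$ | $0.3675$ | $0.0675$ | $1.2675$ | $3.9675$ |
| $S_j$ | $0.072$ | $0.768$ | $4.010$ | $-8.490$ | $3.048$ | $0.246$ |

These six rows add up to less than $-0.33$.

In the remaining rows $|y_j|>2$. We claim that $S_j\le I(y_j)$, where
$$I(y):=\int_{\mathbb R}f(x^2+y^2)\,{\rm d}x=\pi\Big(\frac1{\sqrt{y^2-1}}-\frac1{|y|}\Big).$$
For odd $j$ this holds because $(1-\tanh\pi c)/c$ decreases in $c>0$. For even $j$, comparison with the integral gives $S_j\le\frac12I(y_j)+f(y_j^2)$, and $f(y^2)\le\pi/(4|y|^3)\le\frac12I(y)$ for $|y|\ge2$.

The function $I$ is even, and convex on $(1,\infty)$. So each $I(y_j)$ is at most the mean of $I$ over the interval of length $\frac{\sqrt3}2$ centred at $y_j$. Also,
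$$\int_a^\infty I(y)\,{\rm d}y=\pi\log\frac2{1+\sqrt{1-a^{-2}}}.$$
We use $a^2=5.88$ for the rows $j\ge4$, and $a^2=7.68$ for the rows $j\le-3$. These rows contribute less than
$$\frac{2\pi}{\sqrt3}(0.046+0.035)<0.30.$$
Hence $g_1+2g_2<-0.03$. ∎
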